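\documentclass[12pt,a4paper,3p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newdefinition{example}{Example}[section]
\newdefinition{setting}{Setting}[section]
\newdefinition{rem}{Remark}[section]
\newdefinition{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newproof{proof}{Proof}

\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Clip}{\mathrm{Clip}}

\begin{document}
\begin{frontmatter}
\title{A one-sided error analysis for empirical risk minimization over clipped
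ReLU networks for linear Kolmogorov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear Kolmogorov partial differential equations (PDEs) can be solved by fitting
a neural network to simulated data. Xiao and Wang proved that empirical risk
minimization (ERM) over clipped ReLU networks does this without the curse of
dimensionality for polynomially growing initial functions, under assumptions that
cover heat and Black--Scholes equations. Their proof truncates the data at a level
tuned to the sample size. In this paper, we give a short, self-contained proof
that uses neither truncation of the data nor symmetrization. Only the lower tail
of the empirical risk has to be controlled uniformly, and since the loss is
nonnegative, the inequality $e^{-x}\leq 1-x+x^{2}/2$ is enough for this. The
argument requires just a moment of the output. For a fixed network class and
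confidence level, it gives an explicit sample size of order
$\varepsilon^{-2}\log(\varepsilon^{-1})$ for accuracy $\varepsilon$. We also derive
the approximation result from moment bounds, and so recover the theorem on the
overall error.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear Kolmogorov partial differential equations (PDEs) describe heat flow and the
prices of options on many assets. Their dimension is often too large for any
method based on a grid. Beck et al.~\cite{Beck} proposed to learn the solution on
a hypercube by training a neural network on simulated endpoints of the associated
diffusion.

The theory of this method has two parts. Grohs et al.~\cite{Grohs} showed that for
affine coefficients and suitable initial functions, networks of polynomial size
approximate the solution. Berner et al.~\cite{Berner} showed that empirical risk
minimization (ERM) over clipped ReLU networks needs only polynomially many
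samples, provided that the initial function is bounded. Xiao and Wang~\cite{XW}
extended these results to polynomially growing initial functions, such as the
payoffs of call options. Their main theorem \cite[Theorem~3.1]{XW} bounds the
generalization error, and \cite[Theorem~3.2]{XW} deduces a bound for the overall
error. For further analyses of the method, see \cite{XFW,Cimpean}.

The proof in \cite{XW} bounds the absolute difference between the risk and the
empirical risk, uniformly over the network class. To make Hoeffding's inequality
applicable, the data are truncated at a level $K$. This creates three error terms,
each treated in its own proposition, and then three coupled conditions on $K$ and
the sample size. Learning theory offers other tools for unbounded losses. Cortes
et al.~\cite{Cortes} use relative deviation bounds, which rest on symmetrization
and growth functions. Lederer~\cite{Lederer} treats Lipschitz losses by
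symmetrization, contraction and a concentration inequality for suprema. Eshima et
al.~\cite{Eshima} recently obtained uniform bounds for nonnegative losses in terms
of Rademacher complexity from a one-sided inequality of McDiarmid type.

In this paper, we prove both theorems of \cite{XW} without these tools. ERM fails
only if some poor network looks good on the sample, or if the best network looks
poor. The second event concerns a single function, so Chebyshev's inequality
bounds it. The first is a lower tail event for nonnegative variables, and such
tails are exponentially small under a second moment condition alone. The whole
argument is the proof of Proposition~\ref{prop:key}. In the approximation step, we
obtain both the weight bound and the clipping level from moments of the data.
Thus no separate estimates of the stochastic flow or of the supremum of the
solution are needed, and two hypotheses of \cite{XW} can be dropped.

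The ingredients are classical, and our contribution is to show that they suffice.
The lower tail inequality can be found in Maurer~\cite{Maurer}.
Mendelson~\cite{Mendelson} emphasized that lower bounds on empirical squares
survive heavy tails. Comparing finitely many one-sided bounds with one fixed
competitor is the pattern of Wald's consistency proof~\cite{Wald}. The covering
estimate is a version of \cite[Theorem~2.6 and Proposition~2.8]{Berner}, and the
Monte Carlo construction of the approximating network comes from
\cite{Grohs,Berner}. We prove everything that we use from these sources.

Section~\ref{sec:back} sets up the learning problem. Section~\ref{sec:main} treats
the generalization, approximation and estimation errors in turn, and then the heat
and Black--Scholes equations. Section~\ref{sec:conclusion} contains closing
remarks.

\section{Background Knowledge}\label{sec:back}

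\subsection{Deep learning and empirical risk minimization}

Fix $T>0$ and $u<v$, and put $c=\max\{1,\abs{u},\abs{v}\}$. We write
$s_{+}=\max\{s,0\}$ and $\norm{\xi}_{L^{p}}=\E{\abs{\xi}^{p}}^{1/p}$. The Euclidean
and Hilbert--Schmidt norms are $\norm{\cdot}_{2}$ and $\norm{\cdot}_{HS}$. The
symbol $\norm{\cdot}_{\infty}$ denotes the largest absolute entry of an array, or
the supremum norm of a function on $[u,v]^{d}$.

For $d\in\mathbb{N}$ and Lipschitz coefficients
$\mu_{d}:\mathbb{R}^{d}\to\mathbb{R}^{d}$ and
$\sigma_{d}:\mathbb{R}^{d}\to\mathbb{R}^{d\times d}$, consider
\begin{equation}\label{eq:pde}
\partial_{t}f_{d}
=\tfrac12\mathrm{Trace}\left(\sigma_{d}\sigma_{d}^{*}\nabla_{x}^{2}f_{d}\right)
+\langle\mu_{d},\nabla_{x}f_{d}\rangle,\qquad f_{d}(\cdot,0)=\varphi_{d}.
\end{equation}
Let $B$ be a standard $d$-dimensional Brownian motion for a filtration
$(\mathcal{F}_{t})$, and let $X_{d}$ be $\mathcal{F}_{0}$-measurable and uniform on
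$[u,v]^{d}$. Set $Y_{d}=S_{T}$, where $S$ is the unique strong solution of
\begin{equation}\label{eq:sde}
dS_{t}=\mu_{d}(S_{t})\,dt+\sigma_{d}(S_{t})\,dB_{t},\qquad S_{0}=X_{d}.
\end{equation}
We keep the standing assumption of \cite{XW} that $f_{d}(\cdot,T)$ is the least
squares predictor of $\varphi_{d}(Y_{d})$ from $X_{d}$. Equivalently, the
Feynman--Kac formula holds:
\begin{equation}\label{eq:FK}
f_{d}(X_{d},T)=\E{\varphi_{d}(Y_{d})\mid X_{d}}.
\end{equation}
The analysis of the generalization error does not involve the PDE and takes place
in the following more general setting.

\begin{setting}[Regression and ERM]\label{set:ERM}
For each $d$, let $(X_{d},Y_{d})$ be a random vector in
$[u,v]^{d}\times\mathbb{R}^{d}$ such that the output $Z_{d}=\varphi_{d}(Y_{d})$ is
square integrable. Given independent copies $(x_{i},z_{i})$ of $(X_{d},Z_{d})$,
define
\[
\cE_{d}(f)=\E{(f(X_{d})-Z_{d})^{2}},\qquad
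\cE_{d,m}(f)=\frac1m\sum_{i=1}^{m}(f(x_{i})-z_{i})^{2}.
\]
For a compact class $\cH\subseteq C([u,v]^{d})$, let $f_{d,\cH}$ minimize $\cE_{d}$
over $\cH$, and let $f_{d,m,\cH}$ be a measurable minimizer of $\cE_{d,m}$ over
$\cH$.
\end{setting}

\begin{defn}[Clipped ReLU networks]
An architecture is a tuple $a=(N_{0},\dots,N_{L})$ of positive integers with
$N_{0}=d$ and $N_{L}=1$. It has depth $L(a)=L$, width $W(a)=\max_{l}N_{l}$ and
$P(a)=\sum_{l=1}^{L}N_{l}(N_{l-1}+1)$ parameters. For
$\theta=((A_{l},b_{l}))_{l=1}^{L}$ with $A_{l}\in\mathbb{R}^{N_{l}\times N_{l-1}}$
and $b_{l}\in\mathbb{R}^{N_{l}}$, the ReLU network $\Phi_{\theta}(x)=h_{L}$ is
computed by
\[
h_{0}=x,\qquad h_{l}=(A_{l}h_{l-1}+b_{l})_{+}\quad(1\leq l<L),\qquad
h_{L}=A_{L}h_{L-1}+b_{L}.
\]
For $R,D>0$, put $\Clip_{D}(s)=\min\{\abs{s},D\}\,\mathrm{sgn}(s)$ and
\[
\cN_{a,R,D}=\left\{\Clip_{D}\circ\Phi_{\theta}|_{[u,v]^{d}}:
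\norm{\theta}_{\infty}\leq R\right\}.
\]
\end{defn}

This class is compact, being a continuous image of a cube by \eqref{eq:lip} below.

\subsection{Estimation error of empirical risk minimization}

In the PDE problem, \eqref{eq:FK} makes $Z_{d}-f_{d}(X_{d},T)$ orthogonal to all
square integrable functions of $X_{d}$. Hence $\cE_{d}(f)$ differs by a constant
from the estimation error
\[
\mathrm{Err}_{d}(f)=\frac{1}{(v-u)^{d}}\int_{[u,v]^{d}}
\abs{f(x)-f_{d}(x,T)}^{2}dx,
\]
and we obtain the usual decomposition
\begin{equation}\label{eq:decomp}
\mathrm{Err}_{d}(f_{d,m,\cH})
=\underbrace{\cE_{d}(f_{d,m,\cH})-\cE_{d}(f_{d,\cH})}_{\text{generalization error}}
+\underbrace{\min_{f\in\cH}\mathrm{Err}_{d}(f)}_{\text{approximation error}}.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Generalization error}

We work in Setting~\ref{set:ERM} under \cite[Assumption~3.1]{XW}, which reads as
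follows.

\begin{assum}\label{ass:basic}
There are $c_{1}>0$, $\lambda_{1}>1$, $c_{2}\geq1$ and $\lambda_{2}\geq2$ such
that, in every dimension $d$,
\begin{enumerate}
\item[(i)] $\PP{\abs{Y_{d,i}}\geq t}\leq2\exp\{-c_{1}(\log t)^{\lambda_{1}}\}$ for
$t\geq1$ and $1\leq i\leq d$;
\item[(ii)] $\abs{\varphi_{d}(y)}\leq c_{2}(1+\norm{y}_{2}^{\lambda_{2}})$ for
$y\in\mathbb{R}^{d}$.
\end{enumerate}
\end{assum}

We begin with two routine estimates, whose counterparts are also used in
\cite{XW}. The first is the only place where Assumption~\ref{ass:basic} enters.

\begin{lem}\label{lem:moment}
Under Assumption~\ref{ass:basic}, there are constants $\kappa_{p}$, $C_{0}$ and
$k_{0}\in\mathbb{N}$, independent of $d$, such that
\begin{equation}\label{eq:moment}
\E{\norm{Y_{d}}_{2}^{p}}\leq\kappa_{p}d^{p/2}\quad(p\geq2),\qquad
\norm{Z_{d}}_{L^{4}}\leq C_{0}d^{k_{0}}.
\end{equation}
\end{lem}

\begin{proof}
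Integrating (i) with $t=e^{s}$ gives
$\E{\abs{Y_{d,i}}^{p}}\leq\kappa_{p}:=
1+2p\int_{0}^{\infty}e^{ps-c_{1}s^{\lambda_{1}}}ds<\infty$. The first bound follows
from $\norm{y}_{2}^{p}\leq d^{p/2-1}\sum_{i}\abs{y_{i}}^{p}$. The second follows
from (ii) and the case $p=4\lambda_{2}$, with $k_{0}=\lceil\lambda_{2}/2\rceil$.
$\square$
\end{proof}

An \emph{$r$-net} of $\cH$ is a finite set $\cG\subseteq\cH$ such that every
$f\in\cH$ satisfies $\norm{f-g}_{\infty}\leq r$ for some $g\in\cG$.

\begin{lem}\label{lem:net}
Let $L=L(a)$, $W=W(a)$ and $\beta=(W+1)(R+1)$. For every $r>0$, the class
$\cN_{a,R,D}$ has an $r$-net with at most $(1+cL\beta^{L+1}/r)^{P(a)}$ elements.
\end{lem}

\begin{proof}
Take $x\in[u,v]^{d}$ and parameters $\theta,\theta'$ bounded by $R$ with
$\norm{\theta-\theta'}_{\infty}\leq\delta$. Their layers satisfy
\begin{align*}
\norm{h_{l}}_{\infty}&\leq R\left(W\norm{h_{l-1}}_{\infty}+1\right),\\
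\norm{h_{l}-h_{l}'}_{\infty}&\leq RW\norm{h_{l-1}-h_{l-1}'}_{\infty}
+\delta\left(W\norm{h_{l-1}}_{\infty}+1\right).
\end{align*}
By induction,
\begin{equation}\label{eq:lip}
\norm{h_{l}}_{\infty}\leq c\beta^{l},\qquad
\norm{h_{l}-h_{l}'}_{\infty}\leq cl\beta^{l}\delta.
\end{equation}
Since $\Clip_{D}$ is $1$-Lipschitz, it suffices to round each parameter with
accuracy $\delta=r/(cL\beta^{L})$. This takes
$\lceil R/\delta\rceil\leq1+cL\beta^{L+1}/r$ points of $[-R,R]$. $\square$
\end{proof}

The next proposition replaces the truncation argument of \cite{XW}.

\begin{prop}\label{prop:key}
Suppose that $\norm{f}_{\infty}\leq D$ for all $f\in\cH$ and that
$M=D+\norm{Z_{d}}_{L^{4}}$ is finite. Let $\varepsilon,\varrho\in(0,1)$, and let
$\cG$ be an $r$-net of $\cH$ with $r=\varepsilon/(12M)$. If
\[
m\geq18M^{4}\varepsilon^{-2}\left(\log\abs{\cG}+\varrho^{-1}\right),
\]
then $\PP{\cE_{d}(f_{d,m,\cH})-\cE_{d}(f_{d,\cH})\leq\varepsilon}\geq1-\varrho$.
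\end{prop}

\begin{proof}
Put $t=\varepsilon/3=4rM$, so that
$mt^{2}/(2M^{4})\geq\log\abs{\cG}+\varrho^{-1}$. For $g\in\cG$ let
\[
\ell_{g}(x,z)=\left(\abs{g(x)-z}-r\right)_{+}^{2}.
\]
Inside expectations, $\ell_{g}$ stands for $\ell_{g}(X_{d},Z_{d})$. If
$\norm{f-g}_{\infty}\leq r$, then $\sqrt{\ell_{g}(x,z)}$ lies between
$\abs{f(x)-z}-2r$ and $\abs{f(x)-z}$. Therefore
\begin{equation}\label{eq:below}
\ell_{g}(x,z)\leq(f(x)-z)^{2}\leq\ell_{g}(x,z)+4r\abs{f(x)-z}.
\end{equation}

We have $\ell_{g}\geq0$ and $\E{\ell_{g}^{2}}\leq M^{4}$. Since
$e^{-y}\leq1-y+y^{2}/2$ for $y\geq0$, it follows that
$\E{e^{-s\ell_{g}}}\leq\exp(-s\E{\ell_{g}}+s^{2}M^{4}/2)$ for $s>0$. Markov's
inequality for $\exp(-s\sum_{i}\ell_{g}(x_{i},z_{i}))$ with $s=t/M^{4}$ gives
\[
\PP{\frac1m\sum_{i=1}^{m}\ell_{g}(x_{i},z_{i})<\E{\ell_{g}}-t}
\leq e^{-mt^{2}/(2M^{4})}\leq\frac{e^{-1/\varrho}}{\abs{\cG}}
\leq\frac{\varrho}{2\abs{\cG}}.
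\]
For the single function $f_{d,\cH}$, Chebyshev's inequality gives
\[
\PP{\cE_{d,m}(f_{d,\cH})>\cE_{d}(f_{d,\cH})+t}\leq\frac{M^{4}}{mt^{2}}
\leq\frac{\varrho}{2}.
\]
With probability at least $1-\varrho$, none of these $\abs{\cG}+1$ events occurs.
Fix such a sample, write $f=f_{d,m,\cH}$, and choose $g\in\cG$ with
$\norm{f-g}_{\infty}\leq r$. By \eqref{eq:below} and the minimality of $f$,
\begin{align*}
\cE_{d}(f)\leq\E{\ell_{g}}+t
&\leq\frac1m\sum_{i=1}^{m}\ell_{g}(x_{i},z_{i})+2t\leq\cE_{d,m}(f)+2t\\
&\leq\cE_{d,m}(f_{d,\cH})+2t\leq\cE_{d}(f_{d,\cH})+3t.\qquad\square
\end{align*}
\end{proof}

Substituting the two lemmas yields \cite[Theorem~3.1]{XW}.

\begin{thm}\label{thm:gen}
Under Assumption~\ref{ass:basic}, there is a polynomial
$h:\mathbb{R}^{6}\to\mathbb{R}$, depending only on
$u,v,c_{1},c_{2},\lambda_{1},\lambda_{2}$, with the following property. For every
$d$, every class $\cH=\cN_{a,R,D}$, all $\varepsilon,\varrho\in(0,1)$ and
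\[
m\geq h\left(\varepsilon^{-1},\log R,W(a),L(a),\varrho^{-1},D\right),
\]
we have
\[
\PP{\cE_{d}(f_{d,m,\cH})-\cE_{d}(f_{d,\cH})\leq\varepsilon}\geq1-\varrho.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:net} and Proposition~\ref{prop:key}, it is enough that
\begin{equation}\label{eq:explicit}
m\geq18M^{4}\varepsilon^{-2}
\left[P(a)\log\left(1+12cLM\beta^{L+1}\varepsilon^{-1}\right)+\varrho^{-1}\right].
\end{equation}
Since $d\leq W$, Lemma~\ref{lem:moment} gives $M\leq\bar M:=D+C_{0}W^{k_{0}}$. Also
$P(a)\leq2LW^{2}$ and $\log\beta\leq W+1+(\log R)^{2}$. Using
$\log(1+xy)\leq x+\log y$ for $x\geq0$ and $y\geq1$, we may take
\[
h=18\bar M^{4}\varepsilon^{-2}\Big[2LW^{2}\Big(12cL\bar M\varepsilon^{-1}
+(L+1)\big(W+1+(\log R)^{2}\big)\Big)+\varrho^{-1}\Big].\qquad\square
\]
\end{proof}

For a fixed class and fixed $\varrho$, the sample size \eqref{eq:explicit} has
order $\varepsilon^{-2}\log(\varepsilon^{-1})$ as $\varepsilon\to0$. The sufficient
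condition derived in \cite{XW} has degree at least twelve in $\varepsilon^{-1}$.

\subsection{Approximation error}

From now on, $(X_{d},Y_{d})$ comes from the PDE \eqref{eq:pde} through
\eqref{eq:sde}.

\begin{assum}\label{ass:approx}
The coefficients and the initial functions satisfy the following.
\begin{enumerate}
\item[(i)] The maps $\mu_{d}$ and $\sigma_{d}$ are affine.
\item[(ii)] There are $\lambda\geq2$ and a polynomial $q_{0}$ such that, for all
$d$ and $\delta\in(0,1)$, some ReLU network $\Psi_{d,\delta}$ satisfies
\[
\abs{\Psi_{d,\delta}(y)-\varphi_{d}(y)}\leq\delta\left(1+\norm{y}_{2}^{\lambda}\right),
\qquad y\in\mathbb{R}^{d},
\]
and both the number and the absolute values of its parameters are at most
$q_{0}(d,\delta^{-1})$.
\end{enumerate}
\end{assum}

This is \cite[Assumption~3.2]{XW} with two requirements removed, namely the
dimension-free growth bounds on $(\mu_{d},\sigma_{d})$ and on $\Psi_{d,\delta}$.

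\begin{prop}\label{prop:approx}
Under Assumptions~\ref{ass:basic} and~\ref{ass:approx}, there is a polynomial $q$
such that for all $d$ and $\varepsilon\in(0,1)$, some class $\cN_{a,R,D}$ with
$R\geq1$ and $\max\{P(a),R,D\}\leq q(d,\varepsilon^{-1})$ contains a function
$\Phi$ with $\mathrm{Err}_{d}(\Phi)\leq\varepsilon$.
\end{prop}

\begin{proof}
We drop the index $d$ from $X,Y,Z$ and write $F=f_{d}(\cdot,T)$. Below,
$C_{1},C_{2},k_{1}$ are positive integers independent of $d$ and $\varepsilon$.

Let $S^{x}$ solve the equation in \eqref{eq:sde} from the starting point $x$, and
let $e_{1},\dots,e_{d}$ be the standard basis. The coefficients are affine and $X$
is bounded and $\mathcal{F}_{0}$-measurable, so
$S^{0}+\sum_{i}X_{i}(S^{e_{i}}-S^{0})$ solves \eqref{eq:sde}. By uniqueness,
$Y=\Gamma X+\gamma$, where the matrix $\Gamma$ and the vector $\gamma$ are functions
of the Brownian motion and hence independent of $X$. Given $(\Gamma,\gamma)$, the
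covariance matrix of $Y$ is $\frac{(v-u)^{2}}{12}\Gamma\Gamma^{*}$. Consequently
\[
\frac{(v-u)^{2}}{12}\E{\norm{\Gamma}_{HS}^{2}}\leq\E{\norm{Y}_{2}^{2}}
\leq\kappa_{2}d.
\]
As $\norm{\gamma}_{2}\leq\norm{Y}_{2}+c\sqrt d\norm{\Gamma}_{HS}$, we get
$\E{\norm{\Gamma}_{HS}+\norm{\gamma}_{2}}\leq C_{1}d$.

Take independent copies $(\Gamma_{j},\gamma_{j})$, $1\leq j\leq n$, of
$(\Gamma,\gamma)$, independent of $X$, and put
\[
\Lambda(x)=\frac1n\sum_{j=1}^{n}\Psi_{d,\delta}(\Gamma_{j}x+\gamma_{j}),\qquad
\Phi=\Clip_{D}\circ\Lambda,\qquad
V=\sum_{j=1}^{n}\left(\norm{\Gamma_{j}}_{HS}+\norm{\gamma_{j}}_{2}\right).
\]
Each $\Gamma_{j}X+\gamma_{j}$ has the law of $Y$. Given $X$, the variables
$\varphi_{d}(\Gamma_{j}X+\gamma_{j})$ are independent, and their mean is $F(X)$ by
\eqref{eq:FK}. Moreover $\abs{\Phi-F}\leq\abs{\Lambda-F}+F^{2}/D$, because
$\Clip_{D}$ is $1$-Lipschitz and $\abs{\Clip_{D}(s)-s}\leq s^{2}/D$. Since
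$\norm{F(X)}_{L^{4}}\leq\norm{Z}_{L^{4}}$ by Jensen's inequality, we obtain from
\eqref{eq:moment} that
\begin{align*}
\E{\mathrm{Err}_{d}(\Phi)}^{1/2}=\norm{\Phi(X)-F(X)}_{L^{2}}
&\leq\delta\norm{1+\norm{Y}_{2}^{\lambda}}_{L^{2}}
+\frac{\norm{Z}_{L^{2}}}{\sqrt n}+\frac{\norm{Z}_{L^{4}}^{2}}{D}\\
&\leq C_{2}d^{k_{1}}\left(\delta+n^{-1/2}+D^{-1}\right).
\end{align*}
Choose $D=\lceil6C_{2}d^{k_{1}}/\varepsilon\rceil$, $\delta=1/D$ and $n=D^{2}$.
Then $\E{\mathrm{Err}_{d}(\Phi)}\leq\varepsilon/4$ and $\E{V}\leq C_{1}nd$. By
Markov's inequality, with probability at least $1/4$ we have both
$\mathrm{Err}_{d}(\Phi)\leq\varepsilon$ and $V\leq2C_{1}nd$. Fix such a realization.

Let $((A_{l},b_{l}))_{l=1}^{L}$ be the parameters of $\Psi_{d,\delta}$, and put
$Q=q_{0}(d,D)\geq1$. Then $\Lambda$ is a ReLU network made of $n$ parallel copies
of $\Psi_{d,\delta}$. Its first layer has the blocks
$(A_{1}\Gamma_{j},A_{1}\gamma_{j}+b_{1})$, its intermediate layers are block
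diagonal, and its last layer is $(\frac1n(A_{L},\dots,A_{L}),b_{L})$. If $L=1$, we
simply average the $n$ first-layer blocks. This network has at most $n^{2}Q$
parameters. By the Cauchy--Schwarz inequality, they are bounded by
$Q(1+\sqrt d\,V)\leq R:=Q(1+2C_{1}nd^{2})$. The numbers $n^{2}Q$, $R$ and $D$ are
all bounded by a polynomial in $(d,\varepsilon^{-1})$. $\square$
\end{proof}

\subsection{Estimation error}

We can now combine the two bounds. The result contains \cite[Theorem~3.2]{XW}.

\begin{thm}\label{thm:total}
Under Assumptions~\ref{ass:basic} and~\ref{ass:approx}, there are polynomials $p$
and $q$ with the following property. For all $d$ and $\varepsilon\in(0,1)$, there
is a class $\cH=\cN_{a,R,D}$ with $\max\{P(a),R,D\}\leq q(d,\varepsilon^{-1})$ such
that
\[
\PP{\frac{1}{(v-u)^{d}}
\norm{f_{d,m,\cH}-f_{d}(\cdot,T)}_{\mathcal{L}^{2}([u,v]^{d})}^{2}
\leq\varepsilon}\geq1-\varrho
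\]
whenever $\varrho\in(0,1)$ and $m\geq p(d,\varepsilon^{-1},\varrho^{-1})$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:approx} and then Theorem~\ref{thm:gen}, each with
accuracy $\varepsilon/2$, and add the errors by \eqref{eq:decomp}. Since
$W(a),L(a)\leq P(a)$ and $0\leq\log R\leq R$, the required sample size is bounded
by a polynomial in $(d,\varepsilon^{-1},\varrho^{-1})$. $\square$
\end{proof}

\begin{rem}\label{rem:moment}
Assumption~\ref{ass:basic} was used only through \eqref{eq:moment}. Both theorems
therefore hold with the moment bounds \eqref{eq:moment} in its place, the
polynomials then depending on the constants in those bounds.
\end{rem}

\subsection{Important cases with unbounded initial functions}

We finish with the three initial functions considered in \cite{XW}. In both
examples, the scalar coefficients are bounded uniformly in $d$ and $i$.

\begin{example}[Heat equation]\label{ex:heat}
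Let $\mu_{d}=0$, $\sigma_{d}=\sqrt2I_{d}$ and
$\varphi_{d}(y)=\sum_{i=1}^{d}c_{d,i}y_{i}^{k}$ for a fixed $k\in\mathbb{N}$.
\end{example}

\begin{example}[Black--Scholes equation]\label{ex:BS}
Let $u>0$, $\mu_{d}(x)=(\alpha_{d,i}x_{i})_{i=1}^{d}$ and
$\sigma_{d}(x)=\mathrm{diag}(\nu_{d,1}x_{1},\dots,\nu_{d,d}x_{d})\Sigma_{d}$, where
the rows of $\Sigma_{d}$ are unit vectors. The initial function is the payoff
$(\sum_{i}c_{d,i}y_{i}-K_{d})_{+}$ of a basket call or the payoff
$(\max_{i}c_{d,i}y_{i}-K_{d})_{+}$ of a call on max.
\end{example}

For the heat equation, $\norm{\sigma_{d}}_{HS}=\sqrt{2d}$ has no dimension-free
bound, and \cite{XW} treats this case by a separate approximation argument. Here
one theorem covers both examples.

\begin{prop}
The conclusions of Theorems~\ref{thm:gen} and~\ref{thm:total} hold for
Examples~\ref{ex:heat} and~\ref{ex:BS}.
\end{prop}

\begin{proof}
In the two examples we have, respectively,
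\[
Y_{d,i}=X_{d,i}+\sqrt{2T}\,G_{i},\qquad
Y_{d,i}=X_{d,i}\exp\left\{\left(\alpha_{d,i}-\tfrac12\nu_{d,i}^{2}\right)T
+\nu_{d,i}\sqrt T\,G_{i}\right\},
\]
with standard normal $G_{i}$. Thus each moment of $Y_{d,i}$ is bounded uniformly in
$d$ and $i$. Also $\abs{\varphi_{d}(y)}\leq Cd(1+\norm{y}_{2}^{k})$ for a constant
$C$, with $k=1$ for the options. This gives \eqref{eq:moment}. The coefficients are
affine, so by Remark~\ref{rem:moment} it remains to check
Assumption~\ref{ass:approx}(ii).

The basket payoff is a network with one hidden neuron. The call on max payoff is a
maximum of $d+1$ affine functions. Applying
$\max\{s,t\}=(s-t)_{+}+t_{+}-(-t)_{+}$ along a binary tree represents it exactly,
with width $O(d)$, depth $O(\log(d+1))$ and bounded parameters.

For Example~\ref{ex:heat}, let $J\in\mathbb{N}$. Let $\psi$ be the piecewise linear
interpolant of $s^{k}$ on $[-J,J]$ with mesh $J^{-k}$, extended continuously by
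constants. Its error is at most $k/J$ on $[-J,J]$, and at most
$\abs{s}^{k}\leq\abs{s}^{k+1}/J$ elsewhere. It is a network with one hidden layer
of $2J^{k+1}+1$ neurons and parameters bounded by $2kJ^{k}$. If $\bar c\geq1$
bounds all $\abs{c_{d,i}}$, then
\[
\Big|\sum_{i=1}^{d}c_{d,i}\psi(y_{i})-\varphi_{d}(y)\Big|
\leq\frac{\bar c\,dk}{J}\left(1+\norm{y}_{2}^{k+1}\right).
\]
Taking $J=\lceil\bar c\,dk/\delta\rceil$ and $\lambda=k+1$ finishes the proof.
$\square$
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the theorems of Xiao and Wang on ERM over
clipped ReLU networks for linear Kolmogorov PDEs. An unbounded initial function
can give the empirical risk a heavy upper tail, but the analysis of ERM needs that
tail at one function only. The lower tail, which is needed on the whole class, is
light because the loss is nonnegative. This removes the truncation level and the
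error terms attached to it, and leads to the explicit sample size
\eqref{eq:explicit}. Since the approximation step also uses only moments of the
data, the tail condition can be replaced throughout by \eqref{eq:moment}.

\end{document}
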